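# Near-Minimum Sufficient Reasons for Bounded GNNs on Almost All Inputs of Every Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficient reason for a prediction of a graph neural network (GNN) is a set of facts about the input that forces the prediction on all graphs of the same size. The existing method for finding one relies on sampling, so its output is only approximately sufficient, and it has no guarantee relative to the smallest reason. We obtain exact and near-minimum reasons for GNNs with *bounded aggregation*, which cover max-aggregation networks and all sentences of the counting logic $\mathrm C_2$. The size guarantees hold, except with exponentially small probability, for inputs that are uniform or that are adversarial with constant-rate noise. They survive conditioning on any class, however rare. For a fixed network and $n$ vertices with binary features, one forward pass yields an exact reason such that *every* sufficient reason contains all but $O(n)$ of its facts. A polynomial-time refinement is within a constant factor of the minimum. For uniform inputs, the minimum size equals the surprisal of the class up to $O(n\log n)$. Both hypotheses are needed. On worst-case inputs, approximation within $n^{2-\eta}$ is NP-hard for one fixed sentence. With sum aggregation, additive error $n^{2-\eta}$ is unattainable in polynomial time even on noisy inputs, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

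## 1 Introduction

Formal explanations justify a prediction by facts that logically imply it (Shih et al., 2018; Ignatiev et al., 2019). Anonymous (2027) brought this idea to GNNs with both present and absent facts, and with all graphs of the input's size as the alternatives. Their algorithm deletes facts while random completions preserve the prediction. It was tested on ten-vertex graphs drawn uniformly from the classes of $\mathrm C_2$ sentences. They leave open how to scale to larger graphs and how to express reasons by short sentences.

Ideally a reason would be exact, close to the shortest, and fast to compute. Worst-case complexity suggests that this is too much to ask. In the related setting of subgraph completions, even checking a reason for a fixed GNN is coNP-complete (Sandrock et al., 2026). We show that for bounded aggregation the ideal is nevertheless attained on almost all inputs of every class.

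Consider a network that accepts a graph if it has a green vertex or has no edges. To evaluate it, each vertex searches for a neighbor and stops when it finds one. The facts inspected along the way force the prediction, and we call them the *trace*. On an edgeless graph with a green vertex, the trace is a very poor explanation: it lists $\binom n2$ non-edges, although one fact suffices.

However, the short reason also shows that this input is rare in its class. Adding a few edges anywhere gives another member of the class. From each such graph the original is easily recovered, by rerunning the search and marking which of the edges found were added. We show that this argument applies to every network with bounded aggregation. If a reason omits much of the trace, then the input is outnumbered by its own modifications. The comparison takes place inside the class, so the rarity of the class does not matter.

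This leaves an error of order $n$, which matters when the shortest reason is sublinear. In that range we show that disjoint copies of one fixed graph form a reason that is optimal up to a constant factor.

We prove four things. (1) For a max-aggregation network of depth $L$ and width $d$, on inputs with constant-rate edge noise, every sufficient reason typically contains all but $O(Ldn)$ of the pairs in the trace (Section 4). (2) For fixed bounded networks, the minimum size on uniform inputs is the surprisal of the class up to $O(n\log n)$, and every prediction follows from a primitive $\mathrm C_2$ sentence of $O(\log n)$ bits (Section 4). (3) For fixed depth, counting threshold and number of features, a polynomial-time algorithm always returns an exact reason. Under constant-rate noise on edges and features, this reason is typically within a constant factor of the minimum (Section 5). (4) Neither the noise nor the bound on aggregation can be dropped, under standard complexity assumptions. For networks that count up to $t=n^\gamma$, our additive error $O(tn)$ under edge noise is optimal up to $n^{o(1)}$ (Section 6).

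## 2 Preliminaries

Graphs are simple and undirected, with vertex set $V=[n]$ and $r$ unary predicates. The *color* of a vertex is its vector of $r$ features. The *atoms* are the $rn$ features and the $\binom n2$ vertex pairs, and $\mathsf{Lit}(G)$ contains the true literal of each atom. For a set $A$ of atoms, $G\oplus A$ is obtained by flipping them. A *completion* of a set $S$ of literals is a graph on $V$ that satisfies $S$.

Following Anonymous (2027), $S\subseteq\mathsf{Lit}(G)$ is a *sufficient reason* for $f(G)$ if all its completions $H$ satisfy $f(H)=f(G)$. It is *$\varepsilon$-sufficient* with respect to a distribution $\mathcal D$ if this fails with probability at most $\varepsilon$ for $H\sim\mathcal D(\cdot\mid S)$. Let $\mathrm{opt}(G)$ be the minimum size of a sufficient reason. A literal is *necessary* if flipping its atom alone changes the prediction. Necessary literals belong to every sufficient reason.

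The logic $\mathrm C_2$ has two variables and quantifiers $\exists^{\ge k}$. A formula is *primitive* if it uses only these quantifiers, conjunctions and literals.

### 2.1 Graph Neural Networks

The initial state $h_v$ of a vertex is its color. A *top-$t$ aggregator* has a real message function $\mu$ and a sign. With positive sign, it returns the $t$ largest values of $\mu(h_v,h_u)$ over the neighbors $u$ of $v$, with multiplicity, or all of them if there are fewer. With negative sign, it uses the non-neighbors $u\ne v$.

A layer applies several aggregators. It then updates $h_v$ by an arbitrary function of $h_v$, the returned values, and the multiset of all states. The prediction is an arbitrary function of the final multiset, so sum pooling is allowed. All these functions may depend on $n$. The *budget* $w\ge1$ of the network is the sum of the numbers $t$ over all its aggregators.

Max aggregation with $L$ layers and $d$ channels has budget $Ld$. Counting up to $t$ neighbors with a given property costs $t$, using messages in $\{0,1\}$.

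We also need a description that is independent of the architecture. Fix $L,t\ge1$. The depth-0 *type* of a vertex is its color. Its depth-$(\ell+1)$ type $\alpha$ records its depth-$\ell$ type $\alpha^-$ and, for each depth-$\ell$ type $\beta$, two counts capped at $t$: its neighbors of type $\beta$ and its non-neighbors of type $\beta$. The *histogram* of a graph gives the exact number of vertices of each depth-$L$ type. A classifier is *$(L,t)$-bounded* if it is a function of the histogram.

Induction on formulas shows that every $\mathrm C_2$ sentence of quantifier depth at most $L$ and thresholds at most $t$ is $(L,t)$-bounded. Induction on layers shows the same for every $L$-layer GNN whose neighborhood aggregations ignore multiplicities above $t$, whatever its width, weights and pooling (cf. Barceló et al., 2020; Cuenca Grau et al., 2026). Conversely, the types are computed by a single *type network*, whose budget depends only on $L,t,r$. Every $(L,t)$-bounded classifier is this network with a suitable readout.

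### 2.2 Input Distributions

**Definition 2.1.** Let $0<\lambda\le1$. A distribution $\mathcal D$ on $n$-vertex graphs is *$\lambda$-tolerant* if $\mathcal D(G\oplus\{a\})\ge\lambda\,\mathcal D(G)$ for every graph $G$ and atom $a$. It is *$\lambda$-edge-tolerant* if this holds whenever $a$ is a pair. We write $\mathcal D_c$ for $\mathcal D$ conditioned on $f=c$, assuming that this event has positive probability.

The uniform distribution is 1-tolerant, and then $\mathcal D_c$ is uniform on the class. More generally, take any distribution and flip each atom independently with probability $0<\rho\le1/2$. The result is $\rho/(1-\rho)$-tolerant. Flipping only the pairs gives edge-tolerance.

## 3 Traces

**Definition 3.1.** Evaluate a network on $G$ layer by layer, taking aggregators and vertices in a fixed order. To evaluate a top-$t$ aggregator at $v$, sort the other vertices $u$ by decreasing message, breaking ties by index. Inspect the pairs $vu$ in this order, until $t$ pairs of the aggregator's sign have been found or the list ends. The *trace* $T(G)$ consists of all feature literals and the literals of all inspected pairs. An inspected pair is a *hit* if it had the sign sought at its first inspection, and a *miss* otherwise.

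The cost is that of one forward pass in which messages are computed for all pairs and sorted. There are at most $wn$ hits. Every completion $H$ of $T(G)$ produces the same run, so $T(H)=T(G)$ and $f(H)=f(G)$. Hence the trace is always a sufficient reason, and the completion sets of the distinct traces partition each class.

**Example 3.2.** Let $r=0$, and let $f$ test whether some vertex has degree at least seven, using one top-7 aggregator. On a negative input, the trace contains every pair. This is nearly unavoidable: filling the open pairs of a reason with edges must keep all degrees at most six, so at most $3n$ pairs are open. On a uniformly random positive input, the trace typically has $\Theta(n)$ literals, whereas $\mathrm{opt}(G)=7$.

## 4 What Must Every Reason Contain?

Our first theorem says that the linear loss in Example 3.2 is the worst that typically happens. All proofs are in the Appendix.

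**Theorem 4.1.** *Let $f$ have budget $w$, let $\mathcal D$ be $\lambda$-edge-tolerant, and let $G\sim\mathcal D_c$ for any class $c$.*

*(a) With probability at least $1-2^{-wn}$, every sufficient reason $S$ for $f(G)$ satisfies*
$$|T(G)\setminus S|\le(r+9w/\lambda)\,n .$$
*In particular, $|T(G)|\le\mathrm{opt}(G)+(r+9w/\lambda)n$ on this event.*

*(b) The expected number of literals of $T(G)$ that are not necessary is at most $(r+3w/\lambda)n$.*

So the trace is close to a *least* reason, one contained in all the others. Its computation does not use $\mathcal D$. If we take the trace of the type network, it does not use $f$ either. One rule that never reads the weights therefore satisfies Theorem 4.1 for all $(L,t)$-bounded classifiers.

For uniform inputs we can also say how long the explanation is.

**Theorem 4.2.** *Let $f$ have budget $w$, and let class $c$ contain a fraction $2^{-\sigma}$ of all $n$-vertex graphs. For $\varepsilon\le1/2$, every $\varepsilon$-sufficient reason for this class under uniform completions has at least $\sigma-1$ literals. For all but a fraction $2^{-wn}$ of the graphs $G$ in the class,*
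$$\sigma-1\le\mathrm{opt}(G)\le|T(G)|\le\sigma+rn+wn\Big(4+2\log_2\big(2+\tfrac{\sigma}{wn}\big)\Big).$$

Thus, for fixed $w$ and $r$, relaxing exact sufficiency to $\varepsilon$-sufficiency typically saves only $O(n\log n)$ literals. The lower bound also shows that rare classes have no short lists of facts. They do have short descriptions, and this holds for every input.

**Theorem 4.3.** *Fix $L,t,r$. For every $n$-vertex graph $G$ there is a primitive $\mathrm C_2$ sentence $\theta_G$ of $O(\log n)$ bits, with thresholds in binary, whose $n$-vertex models are exactly the graphs with the histogram of $G$.*

The sentence $\theta_G$ holds in all completions of the type network's trace. So the $\mathrm C_2$-abstraction of this trace, its strongest primitive consequence (Anonymous, 2027), itself forces the prediction of every $(L,t)$-bounded classifier at size $n$. Moreover, each class at size $n$ is defined by a disjunction of only $n^{O(1)}$ primitive sentences.

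A trained network may use sum aggregation and only approximate a bounded target. Its accuracy then gives an approximate guarantee, with no need to sample completions.

**Corollary 4.4.** *Let $T$ be the trace of $f$, let $\mathcal D$ be any distribution, and let $g$ be any classifier with $\Pr_{\mathcal D_c}[g\ne c]\le\eta$. For $G\sim\mathcal D_c$, with probability at least $1-\eta-\eta/\varepsilon$, the trace $T(G)$ is an $\varepsilon$-sufficient reason for $g(G)$ with respect to $\mathcal D$.*

## 5 Finding Near-Minimum Reasons

We now turn the additive guarantee into a multiplicative one. Fix $L,t,r$. Let $\kappa=2^r$ be the number of colors and $q$ the number of possible depth-$L$ types. Put
$$k_c=\min\{\mathrm{opt}(G): G\text{ has } n \text{ vertices and } f(G)=c\}.$$
We will compete with $k_c$, the optimum of the easiest input in the class.

**Definition 5.1.** A *flexible family* assigns to each color $a$ a depth-$L$ type $\alpha_a$ of that color, so that for all $a,b$ both counts recorded by $\alpha_a$ for $\alpha_b^-$ equal $t$. The *flexibility* of a graph is the largest $u$ such that, for some flexible family, each of its types occurs at least $u$ times. It depends only on the histogram.

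The pairs among the vertices of a flexible family can be rewired almost freely. So a flexible graph outside the class can be made to satisfy any short candidate reason.

**Lemma 5.2.** *Let $f$ be $(L,t)$-bounded. If an $n$-vertex graph outside class $c$ has flexibility $u$, then $u+1\le(2t+4)k_c$.*

Conversely, one fixed pattern forces flexibility.

**Lemma 5.3.** *There is a colored graph $Q$, depending only on $L,t,r$, such that every graph with $q^\kappa u+1$ vertex-disjoint induced copies of $Q$ has flexibility greater than $u$.*

**Algorithm 1** Exact sufficient reason for an $(L,t)$-bounded classifier

**Require:** classifier $f$, graph $G$
**Ensure:** a sufficient reason for $f(G)$

```
c ← f(G)
list the histograms of all n-vertex graphs
if f = c on all of them then return ∅
u ← largest flexibility of a histogram with f ≠ c
m ← q^κ · u + 1
T ← trace of the type network on G
cut V into ⌊n/|Q|⌋ consecutive blocks of |Q| vertices
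if fewer than m blocks induce Q then return T
S ← all literals inside the first m blocks that induce Q
return the smaller of S and T
```

The algorithm evaluates $f$ on histograms. For a network or a sentence, this amounts to computing one state or truth value per type.

**Theorem 5.4.** *Fix $L,t,r$. For every $(L,t)$-bounded $f$ and every $G$, Algorithm 1 returns a sufficient reason $S$, using polynomial time and polynomially many evaluations of $f$ on histograms. There is a constant $C=C(L,t,r)$ such that, for every $\lambda$-tolerant $\mathcal D$, every class $c$ and $G\sim\mathcal D_c$,*
$$|S|\le(2/\lambda)^C\,k_c\le(2/\lambda)^C\,\mathrm{opt}(G)\qquad\text{and}\qquad|S|\le\mathrm{opt}(G)+Cn/\lambda$$
*with probability at least $1-2\exp(-(\lambda/2)^Cn)$.*

For constant $\lambda$, almost every member of a class is therefore as easy to explain as its easiest member, up to a constant factor. A nonconstant classifier influences the output only through the integer $u$.

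## 6 Lower Bounds

We first show that some randomness in the input is needed.

**Theorem 6.1.** *There is a fixed $\mathrm C_2$ sentence with two unary predicates such that, for every $0<\eta<1$, it is NP-hard to distinguish $\mathrm{opt}(G)\le n^\eta$ from $\mathrm{opt}(G)\ge n^{2-\eta}$.*

Next, the dependence on the budget in Theorem 4.1 is inherent to efficient explainers.

**Theorem 6.2.** *Fix rationals $0<\eta<\gamma\le1$ and $0<\lambda<1$, and put $t=\lceil n^\gamma\rceil$. Suppose that a randomized polynomial-time algorithm receives a two-layer network $f$ of budget $2t$ and a graph $G\sim\mathcal D_c$, for any $\lambda$-edge-tolerant $\mathcal D$. If it returns, with probability at least $2/3$, a sufficient reason of size at most*
$$t\,n^{-\eta}\,(\mathrm{opt}(G)+n),$$
*then $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if $f$ is given as a constant-size ReLU network with sum aggregation and rational weights. For $\gamma=1$, it holds on graphs without features, where $\mathcal D$ is $\lambda$-tolerant.*

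The theorem excludes both additive error $tn^{1-\eta}$ and ratio $tn^{-\eta}$, while the trace has additive error $O(tn)$. At $\gamma=1$ it separates two standard architectures. Noise makes max-aggregation networks of fixed size easy to explain nearly optimally, and leaves sum-aggregation networks of fixed size hard.

## 7 Related Work

The definitions of sufficient reasons for GNNs, primitive sentences and abstractions are due to Anonymous (2027). Their guarantee is $\varepsilon$-sufficiency (cf. Wäldchen et al., 2021) together with the non-redundancy of single literals. Sandrock et al. (2026) restrict completions to subgraphs of the input. For fixed bounded GNNs, they prove that minimization is $\Sigma_2^p$-complete and that it becomes tractable at bounded treewidth. Theorem 6.1 uses a coloring reduction of the same kind as their coNP-hardness proof, amplified by absent edges. Blanc et al. (2021) find approximate explanations for most uniform inputs of an arbitrary classifier, with size polynomial in its certificate complexity. Our reasons are exact, are compared with the optimum of the given input, and cover exponentially rare classes.

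A trace is a path in a decision tree of rank at most $wn$ on the pairs (Ehrenfeucht & Haussler, 1989). Paths are well known to be sufficient reasons, and they can be arbitrarily redundant (Izza et al., 2022). Qi et al. (2017) observed that max pooling is determined by a few critical inputs and the absence of larger ones. What we add is the near-optimality of this certificate within every class.

The proof of Theorem 4.1 is an encoding argument in the style of Razborov's (1995) proof of the switching lemma. Tolerance is a uniform version of the finite-energy condition in percolation (Newman & Schulman, 1981), and the noise model follows smoothed analysis (Spielman & Teng, 2004). Lemma 5.3 resembles the use of extension axioms in zero-one laws (Fagin, 1976). Viewing models of $\mathrm C_2$ as classes of vertices joined by degree constraints, as in Lemma 5.2, follows Kopczyński & Tan (2015).

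## 8 Conclusion

For bounded aggregation and tolerant inputs, exact explanations can be computed efficiently and are typically near-minimum. The best efficiently attainable additive error is governed by how high the network can count.

Several limitations remain. The reasons need not be inclusion-minimal. The constants of Theorem 4.1 are small, but the constants and the running-time exponent in Theorem 5.4 grow like a tower in $L$. The guarantees also weaken on sparse data. For a fixed network on random graphs of average degree $d$, the error in Theorem 4.1 is $O(n^2/d)$. Whether the constant factor can be improved to $1+o(1)$ is open.

## A Proofs

### A.1 Proofs for Section 4

Throughout, $W=wn$.

**Lemma A.1.** *Let $Z_j(G)$ be the number of sets $A$ of $j$ misses of $G$ with $f(G\oplus A)=f(G)$. If $\mathcal D$ is $\lambda$-edge-tolerant, then*
$$\mathbb E_{G\sim\mathcal D_c}Z_j(G)\le\binom{W+j}{j}\lambda^{-j}.$$

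*Proof.* Let $A$ be a set of $j$ misses of $G$, and put $H=G\oplus A$. Go through the pairs in order of first inspection in the run on $G$. Write 0 for each hit, 1 for each member of $A$, and nothing for the other misses. Append zeros until the word has $W$ zeros. There are $\binom{W+j}{j}$ such words.

We claim that $H$ and the word determine $(G,A)$. The features of $G$ are those of $H$. Suppose that we know the values in $G$ of all pairs inspected so far. They determine whether the run inspects a new pair and, if so, the pair $e$ and the sign sought. Hits have that sign in $H$, and so do members of $A$, while the other misses do not. Thus, if $e$ lacks the sign in $H$, it is a miss outside $A$. Otherwise the next letter tells us whether $e$ is a hit or a member of $A$. In either case we learn its value in $G$. At the end we know $A$, and $G=H\oplus A$.

Tolerance gives $\lambda^j\mathcal D(G)\le\mathcal D(G\oplus A)$. Summing over all $(G,A)$ with $f(G)=f(G\oplus A)=c$ yields
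$$\lambda^j\sum_{f(G)=c}\mathcal D(G)Z_j(G)\le\binom{W+j}{j}\sum_{f(H)=c}\mathcal D(H).\qquad\square$$

**Proof of Theorem 4.1.** (a) Suppose that a sufficient reason for $f(G)$ omits $F\ge8W/\lambda$ misses. Flipping any $W$ of them gives a completion of that reason, so
$$Z_W(G)\ge\binom FW\ge(F/W)^W\ge(8/\lambda)^W .$$
Lemma A.1 gives $\mathbb EZ_W\le(4/\lambda)^W$. By Markov's inequality, such a reason exists with probability at most $2^{-W}$. Otherwise every sufficient reason omits at most $8W/\lambda$ misses, $W$ hits and $rn$ features.

(b) The number of misses that are not necessary is $Z_1$, whose expectation is at most $(W+1)/\lambda\le2W/\lambda$. Add the hits and the features. $\square$

We record a consequence of tolerance. Given the values of all other atoms, and hence also given any subset of them, an atom takes each value with probability at least
$$\lambda/(1+\lambda)\ge\lambda/2.\tag{1}$$
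So under a $\lambda$-tolerant $\mathcal D$, each newly inspected pair is a hit with probability at least $\lambda/(1+\lambda)$, given the run so far. Extend a finished run by dummy hits. Since a run has at most $W$ real hits, comparison with independent trials gives
$$\Pr_{\mathcal D}[\text{at least } M\text{ distinct pairs are inspected}]\le\Pr\big[\mathrm{Bin}\big(M,\tfrac{\lambda}{1+\lambda}\big)\le W\big].\tag{2}$$

**Proof of Theorem 4.2.** If $S$ is $\varepsilon$-sufficient for class $c$, then $(1-\varepsilon)2^{-|S|}\le2^{-\sigma}$. This gives the lower bounds.

Put $x=\sigma/W$, $y=4+2\log_2(2+x)$ and $M=\lceil W(x+y)\rceil$. Since $\log_2(2+x)\le1+x$, we have $M/W\le7+3x\le4(2+x)$. By (2) with $\lambda=1$, the fraction of the class on which at least $M$ pairs are inspected is at most
$$2^\sigma\Big(\frac{eM}{W}\Big)^W2^{-M}\le\Big(\frac{4e(2+x)}{16(2+x)^2}\Big)^W\le2^{-W}.$$
On the rest of the class, $|T(G)|\le rn+M-1\le rn+\sigma+Wy$. $\square$

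**Proof of Theorem 4.3.** Let $n_\beta$ be the number of vertices of type $\beta$ in $G$. For each type $\alpha$ that occurs in $G$, we define a primitive formula $\theta_\alpha(x)$. At depth 0, it is the conjunction of the feature literals of $\alpha$.

Let $\alpha$ have depth $\ell+1$, and let $\beta$ be a depth-$\ell$ type that occurs in $G$. Let $i$ and $j$ be the capped counts of neighbors and non-neighbors that $\alpha$ records for $\beta$. Put $m=n_\beta-1$ if $\alpha^-=\beta$, and $m=n_\beta$ otherwise. Set
$$(a_\beta,b_\beta)=\begin{cases}(i,m-i)&\text{if } i<t,\\(m-j,j)&\text{if } i=t,\ j<t,\\(t,t)&\text{otherwise.}\end{cases}$$
Exchanging the two variables in subformulas as needed, let $\theta_\alpha(x)$ be
$$\theta_{\alpha^-}(x)\wedge\bigwedge_\beta\Big(\exists^{\ge a_\beta}y\,\big(E(x,y)\wedge\theta_\beta(y)\big)\wedge\exists^{\ge b_\beta}y\,\big(x\ne y\wedge\neg E(x,y)\wedge\theta_\beta(y)\big)\Big),$$
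where conjuncts with threshold zero are dropped. Let $\theta_G$ be the conjunction of $\exists^{\ge n_\alpha}x\,\theta_\alpha(x)$ over the occurring types of all depths up to $L$. It has constant length apart from its thresholds, which are at most $n$.

Let $H$ have $n$ vertices. Suppose that it has the same depth-$\ell$ type counts as $G$, and that each $\theta_\beta$ of depth $\ell$ defines type $\beta$ in $H$. In the first two cases above, $a_\beta+b_\beta=m$. The two lower bounds then prescribe the exact counts, as do the capped counts $(i,j)$. In the third case they say that both counts reach $t$. Hence each $\theta_\alpha$ of depth $\ell+1$ defines type $\alpha$ in $H$. The numbers $n_\alpha$ of a given depth sum to $n$, so the conjuncts of $\theta_G$ of that depth hold exactly when $H$ has the same counts as $G$. Induction from depth 0 proves the theorem. $\square$

**Proof of Corollary 4.4.** Draw $G\sim\mathcal D_c$ and then $H\sim\mathcal D(\cdot\mid T(G))$. The traces partition the class, so $H\sim\mathcal D_c$. Thus $\Pr[g(H)\ne c\mid G]$ has expectation at most $\eta$, and it exceeds $\varepsilon$ with probability at most $\eta/\varepsilon$. Also, $g(G)\ne c$ with probability at most $\eta$. $\square$

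### A.2 Proofs for Section 5

**Proof of Lemma 5.2.** Let $f(H)\ne c$, and let the flexible family $(\alpha_a)$ witness that $H$ has flexibility $u$. Write $U_a$ for the set of vertices of type $\alpha_a$, and put $U=\bigcup_aU_a$.

Replace the graph induced on $U$ by any graph in which every vertex has at least $t$ neighbors and $t$ non-neighbors in each $U_b$. We claim that no type changes. Suppose that the depth-$\ell$ types are unchanged, where $\ell<L$. Vertices outside $U$ keep their neighborhoods, and hence their depth-$(\ell+1)$ types. Let $v\in U$, and consider the vertices of some depth-$\ell$ type $\beta$.

- If none of them is in $U$, the counts of $v$ for $\beta$ are unchanged.
- Otherwise they include some $U_b$, and also every vertex that has type $\alpha_b^-$ in $H$. Both counts were then $t$ by flexibility, and they remain $t$ by construction.

This proves the claim.

Now let $S$ be a sufficient reason of size $k_c$ for a graph $G$ in class $c$, and suppose that $u\ge2k_c+2t+2$. Choose disjoint sets $X_a,Y_a\subseteq U_a$ of size $t+1$, and let $X$ and $Y$ be their respective unions. Make $X$ and $Y$ cliques with no edges between them. Join every other vertex of $U$ to all of $X$ and to none of $Y$. The degree condition now holds, whatever we put on the pairs inside $U\setminus(X\cup Y)$.

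The set $S$ mentions at most $2k_c$ vertices. Map them injectively into $U\setminus(X\cup Y)$, preserving their colors in $G$, and set the pairs between their images as in $G$. The resulting graph has the histogram of $H$, yet it is isomorphic to a completion of $S$. This is a contradiction. Hence $u+1\le2k_c+2t+2$. Finally, $k_c\ge1$ because $f$ is not constant at size $n$. $\square$

**Proof of Lemma 5.3.** Let $Q$ have $2qs$ vertices of each color. We require that, for any disjoint $s$-sets $X$ and $Y$, some vertex of $X$ has at least $t$ neighbors and $t$ non-neighbors in $Y$. With uniformly random edges, this fails with probability at most
$$4^{2qs\kappa}\big(2(s+1)^t2^{-s}\big)^s,$$
which is less than 1 for a large constant $s$. Fix such a $Q$.

Consider an induced copy of $Q$ in any graph. For each color $a$, at least $2s$ vertices of the copy with color $a$ share a depth-$L$ type $\alpha_a$ in that graph. Given colors $a$ and $b$, possibly equal, choose disjoint $s$-sets in the copy of types $\alpha_a$ and $\alpha_b$. Some vertex of type $\alpha_a$ then has $t$ neighbors and $t$ non-neighbors of type $\alpha_b$, and hence of type $\alpha_b^-$. So $(\alpha_a)$ is flexible.

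There are at most $q^\kappa$ families. Among $q^\kappa u+1$ disjoint copies, at least $u+1$ therefore realize the same one. $\square$

We use one result from the literature. For a fixed $\mathrm C_2$ sentence and unary predicates $R_1,\dots,R_q$, the set of vectors $(|R_1|,\dots,|R_q|)$ realized in its finite models is semilinear (Kopczyński & Tan, 2015). In particular, membership is decidable in time polynomial in the entries. This consequence also follows from lifted model counting (Kuželka, 2021).

**Proof of Theorem 5.4.** *Running time and sufficiency.* Each type is definable in $\mathrm C_2$. Apply the result above to the sentence that describes simple graphs and defines one predicate for each depth-$L$ type. Testing at most $(n+1)^q$ vectors lists all histograms. The empty set is returned only when $f$ is constant at size $n$, so assume that it is not. The trace is sufficient. By Lemma 5.3, every completion of the $m$ blocks has flexibility greater than $u$, and so lies in class $c$.

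*Additive bound.* The output is never longer than the trace. Theorem 4.1 gives the bound, with failure probability at most $2^{-n}$.

*Multiplicative bound.* Lemma 5.2 gives
$$m\le q^\kappa(2t+4)\,k_c.\tag{3}$$
Let $a$ be the number of atoms of $Q$, and put $\pi=(\lambda/2)^a$ and $b=\lfloor n/|Q|\rfloor$.

Suppose first that $m\le\pi b/2$. By (1), under $\mathcal D$ the number of blocks that induce $Q$ stochastically dominates $\mathrm{Bin}(b,\pi)$. By the Chernoff bound, it is at least $m$ with probability at least $1-e^{-\pi b/8}$. This event is contained in class $c$, so conditioning on the class can only increase its probability. On this event the output has at most $am=O(k_c)$ literals, by (3). Here $b\ge1$, so $b\ge n/(2|Q|)$.

Suppose instead that $m>\pi b/2$. Together with $m\ge1$, this gives $m\ge\pi n/(4|Q|)$, so $n=O(k_c/\pi)$ by (3). Class $c$ contains all completions of some $k_c$ literals, so (1) gives $\mathcal D(f=c)\ge(\lambda/2)^{k_c}$. Put
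$$M=\Big\lceil\frac{16}{\lambda}\big(k_c\ln(2/\lambda)+W\big)\Big\rceil,$$
where $W=wn$ refers to the type network. By (2) and the Chernoff bound, at least $M$ pairs are inspected with $\mathcal D$-probability at most $e^{-\lambda M/16}\le(\lambda/2)^{k_c}e^{-W}$. Under $\mathcal D_c$, the probability is therefore at most $e^{-W}$. Otherwise the output has at most $rn+M$ literals. This is at most $(2/\lambda)^Ck_c$ for large $C$, because $n=O(k_c/\pi)$.

Adding the failure probabilities and enlarging $C$ completes the proof. $\square$

### A.3 Proofs for Section 6

**Proof of Theorem 6.1.** Let $\chi(x)=\exists y\,\big(E(x,y)\wedge\exists x\,(E(y,x)\wedge P_2(x))\big)$, and take the sentence
$$\exists y\,\Big(P_1(y)\wedge\big(\exists^{\ge3}x\,(E(y,x)\wedge\chi(x))\ \vee\ \exists^{\ge3}x\,(E(y,x)\wedge\neg\chi(x))\big)\Big).$$
Deciding whether a 3-uniform hypergraph is 2-colorable is NP-complete (Lovász, 1973). Given one with $m$ points and at least one triple, let $n$ be a large constant power of $m$. Take its incidence graph, and put exactly the triples in $P_1$. Attach $\lfloor n/(4m)\rfloor$ private leaves to each point. The remaining vertices, at least $n/2$ of them, are isolated and form $P_2$. This graph $G$ satisfies the sentence, since $\chi$ holds nowhere.

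If the hypergraph is not 2-colorable, keep the positive $P_1$ literals and the incidence edges. In any completion, $\chi$ colors the points and some triple is monochromatic. So $\mathrm{opt}(G)\le4m^3$.

If it is 2-colorable, fix a proper coloring. Suppose that $S\subseteq\mathsf{Lit}(G)$ leaves open, for every point, some pair between one of its leaves and $P_2$. Add these edges for the points of the first color. Among the points, $\chi$ now defines that color, so the sentence fails. Thus $\mathrm{opt}(G)\ge\lfloor n/(4m)\rfloor\,n/2$. Taking the power large enough gives the stated gap. $\square$

**Proof of Theorem 6.2.** We decide whether a graph $J$ on $[m]$ has an independent set of size $k$, where $1\le k\le m$ and $m$ is large. Fix a rational $0<\Delta\le1/12$ such that $p=1/2-3\Delta$ satisfies $p/(1-p)\ge\lambda$. Put
$$n=m^{\lceil13/\eta\rceil},\qquad s=m^4,\qquad K=ks\le m^5,\qquad\zeta=\frac{\Delta s}{8m}.$$
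Then $t\ge n^\eta\ge m^{13}$.

*The network.* Let $d(v)$ count the neighbors of $v$ in a unary predicate $B$. When $\gamma=1$, omit the predicate and take $B=V$. Call $v$ *low* if $d(v)\le(1/2-\Delta)t$, and *high* if $d(v)\ge3t/4$. A low vertex *objects* if its number of high neighbors differs by more than $\zeta$ from both $pK$ and $pK+\Delta s$. Let $f=1$ if exactly $K$ vertices are high and no vertex objects, and let $f=0$ otherwise.

This takes two layers with one count each. Capping the counts at $t$ does not change $f$, so the budget is $2t$. Every test compares an integer $z$ with a constant, and
$$\mathbf 1[z\ge a]=\mathrm{ReLU}(z-a+1)-\mathrm{ReLU}(z-a)$$
for integers $a$. So $f$ is also a constant-size ReLU network with sum aggregation and sum pooling.

*The distribution.* Let $B$ consist of the first $t$ vertices. A *test* is a singleton $\{i\}\subseteq[m]$ or an edge of $J$. For each test, reserve $m^5$ vertices as its *probes*, at most $m^7$ in total. Split the other vertices into sets $V_1,\dots,V_m$, each of size at least $n/(2m)$, and write $V_\tau=\bigcup_{i\in\tau}V_i$.

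Choose the edges independently, with the following probabilities:

- $p+\Delta$ between a probe of $\tau$ and a vertex of $V_\tau$;
- $p$ on all other pairs that contain a probe;
- $1/2$ on the remaining pairs.

This distribution $\mathcal D$ is $\lambda$-edge-tolerant.

*Typical inputs.* Let $X$ be a set of $K$ non-probes. Call a probe of $\tau$ *accurate for $X$* if its number of neighbors in $X$ is within $\zeta$ of the mean $pK+\Delta|X\cap V_\tau|$. By Hoeffding's inequality, each probe is inaccurate with probability at most $\delta=2e^{-\Delta^2m/32}$, independently of the other probes.

If $J$ has an independent set $I$ of size $k$, fix in advance disjoint sets $X_1,\dots,X_R$, where $R=\lfloor n/(2ms)\rfloor$. Each consists of $s$ vertices from every $V_i$ with $i\in I$. The following hold with probability $1-o(1)$.

1. Every probe is low, and every other vertex has $|d(v)-t/2|\le\Delta t/2$. Indeed, the mean of $d(v)$ is at most $(1/2-2\Delta)t$ for a probe and within $m^7+1$ of $t/2$ otherwise, so Hoeffding's inequality applies.
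2. For every set $X$ of $K$ non-probes, every test has an accurate probe. The failure probability is at most $m^2n^K\delta^{m^5}\le m^2(n\delta)^{m^5}$.
3. If $I$ exists, all probes are accurate for all the sets $X_j$. The failure probability is at most $nm^7\delta$.

By property 1, no vertex is high, so $f(G)=0$. Thus $\mathcal D$ and $\mathcal D_0$ are at total variation distance $o(1)$. Fix a graph $G$ with all three properties.

*If $J$ has no independent set of size $k$, then $\mathrm{opt}(G)\le(m^7+1)n$.* Keep all features and all pairs that contain a probe. Suppose that a completion has $f=1$, and let $X$ be its set of high vertices. The probes are still low, so $X$ consists of $K$ non-probes. Each test has an accurate probe, and this probe does not object. Hence each $|X\cap V_\tau|$ is within $2\zeta/\Delta=s/(4m)$ of $0$ or $s$.

Let $I'$ be the set of $i$ for which $|X\cap V_i|$ is within $s/(4m)$ of $s$. An edge $\tau\subseteq I'$ would give $|X\cap V_\tau|\ge2s-s/(2m)>s+s/(4m)$. So $I'$ is independent. Also $ks=|X|\le|I'|s+s/4$, so $|I'|\ge k$. This is a contradiction.

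*If $J$ has an independent set of size $k$, then $\mathrm{opt}(G)\ge tn/(64m^5)$.* Let $S$ be a sufficient reason. Suppose that, for some $j$, every $v\in X_j$ lies in fewer than $t/8$ pairs mentioned by $S$. Turn into edges all unmentioned pairs between $X_j$ and the non-probes in $B$. This gives a completion of $S$.

Each $v\in X_j$ now has $d(v)\ge t-m^7-1-t/8\ge3t/4$. Every other non-probe gains at most $K\le\Delta t/2$ neighbors, and so remains neither low nor high. The pairs that contain a probe are unchanged. Hence the high vertices are exactly $X_j$, and the low vertices are exactly the probes. Since $I$ is independent, $|X_j\cap V_\tau|\in\{0,s\}$ for every test. By property 3, no probe objects. The completion therefore has $f=1$, a contradiction.

So every $X_j$ contains a vertex that lies in at least $t/8$ mentioned pairs. Each pair is counted at most twice, whence $|S|\ge Rt/16\ge tn/(64m^5)$.

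*The reduction.* Sample $G$ from $\mathcal D$ and run the assumed algorithm. With probability at least $2/3-o(1)$, it succeeds and $G$ has properties 1–3. If $J$ has no independent set of size $k$, the output then has size at most
$$tn^{1-\eta}(m^7+2)<\frac{tn}{64m^5}.$$
Otherwise it has size at least $tn/(64m^5)$. Comparing the size with this threshold decides Independent Set with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$
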